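# Optimal Minimum-Utility Trade-offs for Locating One Facility on an Interval using Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider strategy proof mechanisms that locate one facility on $[0,1]$ for $n\ge2$ agents, given a prediction of the optimal location. In the mechanisms of Walsh [2025], robustness for the minimum utility becomes unbounded as consistency approaches 1. We show that this is avoidable, and we find the optimal trade-off for both deterministic and randomized mechanisms. A 1-consistent mechanism can be $\frac{3+\sqrt5}{2}$-robust if it is deterministic and need not be unanimous. It can be 2-robust if it is randomized and strategy proof in expectation. For randomized mechanisms we also treat the minimum utility and the maximum distance together. Whenever the robustness required for the maximum distance is 2 or more, we determine exactly which combinations of the two consistencies and two robustness bounds are achievable.

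## 1 Introduction

A prediction can help a mechanism to avoid its worst case, but the prediction may be wrong. It is therefore usual to ask for two approximation guarantees: one when the prediction is correct (consistency), and one that always holds (robustness).

Our starting point is the study of facility location on $[0,1]$ by Walsh [2025], who measures both the maximum distance of an agent from the facility and the minimum utility of an agent. His central mechanism, $\mathrm{MinMaxP}_\gamma$, moves the prediction into $[\gamma,1-\gamma]$ before using it. For the minimum utility, it is $\frac{2-\gamma}{2-2\gamma}$-consistent and $\frac{1+\gamma}{2\gamma}$-robust. His randomized LrmtP mechanism, with parameter $\delta\le\frac12$, is $\frac{2}{2-\delta}$-consistent and $\frac{2}{3\delta}$-robust. He gives both a robustness of 2 for the maximum distance. That paper has no matching lower bound for either curve.

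We replace both curves by **optimal trade-offs**. At the same robustness $\frac{1+\gamma}{2\gamma}$, the best consistency of a deterministic mechanism for the minimum utility is
$$\max\Big\{1,\ \frac{(1+\gamma)(3-\gamma)}{2(1-\gamma)(2+\gamma)}\Big\}.$$
This improves on $\mathrm{MinMaxP}_\gamma$ for all $0<\gamma<\frac12$. We also show that any deterministic improvement must give up unanimity, and hence any bound on robustness for the maximum distance.

Randomized mechanisms need not pay this price. Our main result (Theorem 6) covers **both objectives at once**. Let $B\ge2$. A randomized strategy proof mechanism can be $\alpha$-consistent and $\beta$-robust for the minimum utility, while being $A$-consistent and $B$-robust for the maximum distance, if and only if $\beta\ge\frac43$ and
$$\min\Big\{2-\frac2\alpha,\ (A-1)z\Big\}+(B-2)z(1-z)\ \ge\ \frac{z^2\,(1-(\beta-1)z)}{\beta}\qquad\text{for all }z\in(0,1].$$

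This has three consequences.

1. For the minimum utility alone, the optimal trade-off is $\frac1\alpha+\frac1\beta=\frac32$ for $\frac43\le\beta\le2$.
2. With $B=2$ and $\beta\ge\frac53$, the least possible loss $1-\frac1\alpha$ is $\frac{2}{27\beta(\beta-1)^2}$. The loss of LrmtP is $\frac1{3\beta}$, so the decay in $\beta$ improves from linear to cubic.
3. A mechanism can be optimal whenever the prediction is correct, 2-robust for the minimum utility, and $\frac52$-robust for the maximum distance. Neither number can be lowered while keeping the other guarantees.

## 2 Related work

Procaccia and Tennenholtz [2013] showed that the best strategy proof approximation ratios for the maximum distance on a line are 2 for deterministic mechanisms and $\frac32$ for randomized ones. The latter is achieved by their Lrm mechanism. For the minimum utility on an interval, Walsh [2024] showed that the corresponding ratios are $\frac32$ and $\frac43$. Golomb and Tzamos [2017] study additive error on an interval.

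Agrawal *et al.* [2022] and Xu and Lu [2022] brought predictions into this area. The former introduced MinMaxP, which is 1-consistent and 2-robust for the maximum distance. For that objective alone, Balkanski *et al.* [2024] found the optimal randomized trade-off, $A+B=3$. Chan *et al.* [2025] characterize MinMaxP among deterministic mechanisms. They also give an example of a lottery over the two extreme agents with probabilities that depend on the reports, a feature our main mechanism shares. Aziz *et al.* [2025] use predictions for the envy ratio, another objective based on utilities. Recent work on egalitarian location considers higher dimensions [Gomes *et al.*, 2026; Hastings and Ivkov, 2026] and ex ante objectives [Barak and Talgam-Cohen, 2026]. For the minimum utility with predictions, the best earlier bounds that we know are those of Walsh [2025].

We borrow several ideas. Massó and Moreno de Barreda [2011] showed that, when preferences depend only on distance, the generalized medians of Moulin [1980] can be given discontinuities and remain strategy proof. Our deterministic mechanism is of this kind. Our randomized lower bound uses a misreport that moves the optimal location onto an agent's true location. This device is due to Procaccia and Tennenholtz [2013], and Balkanski *et al.* [2024] used it with predictions. We apply it along a continuum of profiles through a standard envelope argument (see [Milgrom and Segal, 2002]).

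## 3 Formal background

There are $n\ge2$ agents at $x_1,\dots,x_n\in[0,1]$. A mechanism receives their reports and a prediction $\pi\in[0,1]$, and returns a possibly random location $Y\in[0,1]$. Agent $i$ has utility $1-|x_i-Y|$.

A mechanism is *strategy proof* iff no agent can lower their expected distance by misreporting, whatever the prediction and the other reports. It is *unanimous* iff it returns $x$ when all agents report $x$. Finite robustness for the maximum distance implies unanimity. A mechanism is *ex post Pareto efficient* iff $Y$ always lies between the extreme reports.

Let $l$ and $r$ be the leftmost and rightmost reports, and put
$$m=\frac{l+r}2,\qquad d=\frac{r-l}2,\qquad e=\mathbb E|Y-m|.$$
The expected maximum distance is $d+e$, and the expected minimum utility is $1-d-e$. The optimal values are $d$ and $1-d$. The prediction is *correct* iff $\pi=m$.

Consistency bounds the approximation ratio over inputs with a correct prediction, and robustness bounds it over all inputs. We write $\alpha,\beta\ge1$ for these bounds for the minimum utility (optimum divided by expected value). We write $A,B\ge1$ for those for the maximum distance (expected value divided by optimum). With
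$$b=\frac1\beta,\qquad c=1-\frac1\alpha,\qquad \zeta=A-1,\qquad \eta=B-2,$$
the four guarantees read
$$e\le c(1-d)\quad\text{and}\quad e\le\zeta d\qquad\text{when }m=\pi,\tag{1}$$
$$e\le(1-b)(1-d)\quad\text{and}\quad e\le(1+\eta)d\qquad\text{always}.\tag{2}$$
Mixing mechanisms with weights independent of the reports preserves strategy proofness and averages the parameters $(b,c,\zeta,\eta)$.

Agents do not control $\pi$, so we may design a separate rule for each prediction. We describe our mechanisms for $\pi\le\frac12$ and reflect the interval otherwise.

MinMaxP returns $\mathrm{median}(l,r,\pi)$, and MidOrNearest returns $\mathrm{median}(l,r,\frac12)$. We use the following part of Theorem 3 of Walsh [2025].

**Fact.** *If $0<\gamma\le a\le1-\gamma$, then $Y=\mathrm{median}(l,r,a)$ approximates the minimum utility within $\frac{1+\gamma}{2\gamma}$.*

To see this, suppose by symmetry that $Y<m$. Then $Y\ge a$, so the minimum utility $U=1-r+Y$ is at least $\gamma$. As $l\le Y$, the optimum is at most $\frac{1+U}2$.

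For lower bounds, we fix $\pi$ and write $f(x,x')$ for the outcome when agent 1 reports $x$ and all others report $x'$. Agents who share a location cannot gain by a joint misreport: change their reports one at a time and apply strategy proofness at each step [Lu *et al.*, 2010]. Hence $f$ is a strategy proof mechanism for two agents.

## 4 Deterministic mechanisms

If a small prediction $\pi$ is correct, every agent lies in $[0,2\pi]$. A report beyond $2\pi$ therefore shows that the prediction is wrong. We would like to respond by moving the facility to the right. To stop an agent at $2\pi$ from provoking this response, we **move the facility far enough that they do not gain**.

For $\gamma\in(0,\frac12]$, put
$$b=\frac{2\gamma}{1+\gamma},\qquad \pi_0=\frac{1+\gamma^2}{4+2\gamma},\qquad \alpha_\gamma=\frac{1-\pi_0}{1-\gamma}=\frac{(1+\gamma)(3-\gamma)}{2(1-\gamma)(2+\gamma)}.$$
Direct calculation gives $\frac\gamma2\le\pi_0\le\frac14$ and
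$$(4-b)\pi_0+b-1=\gamma.\tag{3}$$
Also, $\alpha_\gamma\ge1$ iff $\gamma\ge\sqrt5-2$.

For $\gamma\ge\sqrt5-2$, the $\mathrm{Skip}_\gamma$ mechanism sets $y=1-\frac{1-\pi}{\alpha_\gamma}$ and $y'=4\pi-y$.

- If $\pi_0\le\pi\le\frac12$, it returns $\mathrm{median}(l,r,\max\{\pi,\gamma\})$.
- If $\pi<\pi_0$, it computes $x=\mathrm{median}(l,r,\frac12)$. If $y<x<y'$, it returns the nearer of $y$ and $y'$, breaking ties towards $y$. Otherwise it returns $x$.

**Theorem 1.** *For $\gamma\in[\sqrt5-2,\frac12]$, the $\mathrm{Skip}_\gamma$ mechanism is strategy proof. For the minimum utility, it is $\alpha_\gamma$-consistent and $\frac{1+\gamma}{2\gamma}$-robust. At $\gamma=\sqrt5-2$, it is 1-consistent and $\frac{3+\sqrt5}2$-robust.*

*Proof.* For $\pi\ge\pi_0$, the mechanism is a generalized median and so is strategy proof. For $\pi<\pi_0$, it rounds $x$ monotonically to a nearest point of a fixed set. An agent at $x$ cannot do better. An agent to the left of $x$ can only increase $x$, and so can only move the facility to the right. The old facility location is at least as close to $x$ as the new one, so it is also at least as close to this agent. Agents to the right of $x$ are symmetric.

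Suppose the prediction is correct, so that $d\le\pi$. With $c=1-1/\alpha_\gamma$, we have $y-\pi=c(1-\pi)\ge0$. If $\pi\ge\pi_0$, then $y\ge\gamma$ and the facility lies in $[\pi,y]$. If $\pi<\pi_0$, then $x=r\le2\pi$ and the facility is at $\min\{r,y\}\in[\pi,y]$. In both cases $e\le c(1-\pi)\le c(1-d)$.

For robustness, the Fact covers every case except those in which $\pi<\pi_0$ and $x$ is moved. We claim that for $\pi\le\pi_0$,
$$1-y'\ge b(1-\pi).\tag{4}$$
This is equivalent to $y\ge(4-b)\pi+b-1$. By (3), equality holds at $\pi_0$. The left side has slope $1/\alpha_\gamma<4-b$ in $\pi$, so the claim follows. There are now three cases.

In the first case, $x$ is moved to $y$. Then $x\le2\pi<\frac12$, so $x=r$ and $d\le\pi$. By (4),
$$e\le d+2\pi-y\le y'-\pi\le(1-b)(1-\pi)\le(1-b)(1-d).$$
In the second case, $x$ is moved to $y'\le m$. This only reduces $e$.

In the third case, $x$ is moved to $y'>m$. Then $r\ge x>2\pi$, so $d\ge\pi-l$. The minimum utility is $1-y'+l\ge b(1-\pi)+l\ge b(1-d)$. ∎

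For $\gamma<\frac12$, $\mathrm{Skip}_\gamma$ is not unanimous. We next show that it is optimal, and that the loss of unanimity cannot be avoided.

**Theorem 2.** *Let $\gamma\in(0,\frac12]$. Suppose a deterministic strategy proof mechanism is $\frac{1+\gamma}{2\gamma}$-robust for the minimum utility. Then its consistency for the minimum utility is at least $\max\{1,\alpha_\gamma\}$. If it is unanimous, its consistency is at least $\frac{2-\gamma}{2-2\gamma}$ for the minimum utility and at least 2 for the maximum distance.*

*Proof.* Take $\pi=\pi_0$ for the first claim and $\pi=\frac\gamma2$ for the second. In both cases $\gamma\le2\pi$. The prediction is correct for the profile $(0,2\pi)$. Both claims therefore follow, by considering the agent at 0, once we show that $y=f(0,2\pi)$ is at least $\gamma$. Suppose that $y<\gamma$.

Let $g=f(0,1)$. Strategy proofness gives $f(g,1)=g$. Robustness on this profile gives $g\ge b\frac{1+g}2$, that is, $g\ge\gamma>y$.

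Let $S=\{f(0,x):x\in[0,1]\}$. By strategy proofness, $f(0,x)$ is a point of $S$ nearest to $x$. Put $y'=\inf\{s\in S:s>y\}$, which exists since $g\in S$. As $y<2\pi$ is a point of $S$ nearest to $2\pi$, we have $x_0:=\frac{y+y'}2\ge2\pi$. Moreover, $f(0,x)\ge y'$ for every $x\in(x_0,y')$.

If the mechanism is unanimous, the agent at 0 gains in such a profile by reporting $x$. This contradiction proves the second claim.

For the first claim, let $x$ decrease to $x_0$. Robustness gives $1-y'\ge b(1-\frac{x_0}2)$. Substituting $y'=2x_0-y$ and using (3),
$$y\ge\Big(2-\frac b2\Big)x_0+b-1\ge(4-b)\pi_0+b-1=\gamma,$$
which is again a contradiction. ∎

No deterministic strategy proof mechanism is better than $\frac32$-robust for the minimum utility [Walsh, 2024]. Theorems 1 and 2 thus give the whole deterministic trade-off.

## 5 Randomized mechanisms

Our randomized rules depend on the reports only through $l$ and $r$. Call such a rule *steerable* iff, for every real $s$, the cost $\mathbb E|Y-s|$ does not increase when one of $l,r$ moves towards $s$ without passing it. The other stays fixed, and we keep $l\le r$.

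A steerable rule is strategy proof. Indeed, slide an agent's report from a false location to their true location $s$. The pair $(l,r)$ changes by finitely many moves of this kind.

We use two further observations.

*Windows.* Suppose a rule for reports in a window $[a,a']$ is steerable and unanimous. Extend it to $[0,1]$ by returning $r$ if $r\le a$, returning $l$ if $l\ge a'$, and otherwise applying the rule to $l'=\max\{l,a\}$ and $r'=\min\{r,a'\}$. The extension is steerable. To see this, split any move at $a$ and $a'$, where the definitions agree by unanimity. Outside the window, either the outcome does not change or the facility sits at the moving report.

*The speed test.* Suppose that, during a move, the probabilities are fixed and the possible locations move continuously and piecewise linearly. Suppose also that, whenever any location moves, one of them sits at the moving report, and its probability is at least the sum of probability times speed over the others. Then the move meets the condition for steerability, as distance is 1-Lipschitz.

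We begin with a mechanism of optimal robustness for the minimum utility. The Trail mechanism uses the window $[\min\{\pi,\frac13\},\frac23]$. It sets $k=\max\{l',\frac{r'}2\}$ and returns
$$k,\quad \frac{k+r'}2,\quad r'\qquad\text{with probabilities}\qquad\omega,\quad1-2\omega,\quad\omega.$$
Here $\omega=\frac38$ if $\pi<\frac13$, and $\omega=\frac14$ if $\frac13\le\pi\le\frac12$. In the latter case $k=l'$, and the lottery is the truncated Lrm lottery of Walsh [2024].

**Theorem 3.** *The Trail mechanism is strategy proof and ex post Pareto efficient. It is $\frac43$-consistent and $\frac43$-robust for the minimum utility. It is $\frac32$-consistent and 2-robust for the maximum distance.*

*Proof.* The facility lies in $[l,r]$, so $e\le d$. This gives Pareto efficiency and 2-robustness for the maximum distance.

We apply the speed test. If $\omega=\frac14$, the moving report carries probability $\frac14$ and the middle location contributes $\frac12\cdot\frac12$. Let $\omega=\frac38$. When $l'$ moves, either nothing changes, or $l'$ carries $\frac38$ and the middle location contributes $\frac18$. When $r'$ moves, it carries $\frac38$ and the others contribute at most $\frac38\cdot\frac12+\frac14\cdot\frac34=\frac38$. The mechanism is therefore steerable.

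Suppose the prediction is correct and $d>0$. If $\pi<\frac13$, then $k=\pi$ and $r'=\pi+d$, so $e=\frac d2$. Otherwise $l\le l'\le\pi\le r'\le r$, and $e=\frac12\max\{\pi-l',r'-\pi\}\le\frac d2$.

It remains to show that $4e+d\le1$ on every input. If all agents are on one side of the window, then $e=d\le\frac16$. Otherwise let $x=k-l$, $D=r'-k$ and $y=r-r'$. All three lie in $[0,\frac13]$, and they sum to $2d$. The middle location is at distance $\Delta=\frac{|x-y|}2$ from $m$.

If $\Delta\le\frac D2$, then $e=\omega D+(1-2\omega)\Delta\le\frac38D+\frac14\Delta$. Hence $4e+d\le2D+\max\{x,y\}\le1$. If $\Delta>\frac D2$, then $e=\Delta$ and $4e+d\le\frac12(5\max\{x,y\}+D)\le1$. ∎

We now come to our main mechanism. In terms of $(b,c,\zeta,\eta)$, the inequality of the introduction is
$$\min\{2c,\zeta z\}+\eta z(1-z)\ \ge\ z^2\big(b-(1-b)z\big)\qquad\text{for all }z\in(0,1].\tag{$\star$}$$

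The Ramp mechanism is a lottery between a left and a right location. It **shifts probability to the right location as the rightmost report moves away from the prediction**. When $\eta>0$, the right location may overshoot the rightmost agent. This discourages exaggeration and lets the probability rise faster.

Let $0<\pi<\frac13$. Let $0<b\le\frac23$ and $c,\zeta,\eta\ge0$ satisfy $(\star)$. Define
$$T=\frac{1-\pi}2,\qquad q=\min\Big\{\frac{c(1-\pi)}\pi,\ \zeta,\ \frac b2\Big\},\qquad j=\min\Big\{\frac\eta2,\ \frac b2-q\Big\},\qquad\lambda=\frac{q+2j}\pi.$$
We have $T>\pi$. We also have $\lambda>0$, as otherwise the left side of $(\star)$ vanishes and $(\star)$ fails for small $z$.

Let $\tau$ be the largest $t\in[\pi,T]$ with $\lambda t-j\le\frac b2$. This exists because $\lambda\pi-j=q+j\le\frac b2$. Put $p^*=\lambda\tau-j$. If $p^*=\frac b2$, the window is $[\pi,1]$. Otherwise $\tau=T$, and the window is $[\pi,\pi+T]$.

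Write the extreme reports in the window as $l'=\pi+u$ and $r'=\pi+t$. Define $p$, $w$ and $v$ as follows.

| | $p$ | $w$ | $v$ |
|---|---|---|---|
| $t\le\pi$ | $qt/\pi$ | $0$ | $0$ |
| $\pi<t\le\tau$ | $\lambda t-j$ | $jt$ | $\max\{0,\ w-(p-q)u\}$ |
| $t>\tau$ | $p^*$ | $j\tau-p^*(t-\tau)$ | $\max\{0,\ w-(p-q)u\}$ |

Ramp returns $\pi+L$ with probability $1-p$ and $\pi+R$ with probability $p$, where
$$L=\max\Big\{u,\ \frac{-w}{1-p}\Big\},\qquad R=t+\frac vp.$$
We take $R=t$ whenever $v=0$.

For example, let $(b,c,\zeta,\eta)=(\frac12,0,0,\frac12)$. If $r\le2\pi$, Ramp agrees with MinMaxP. Otherwise it returns $\max\{l,\pi,\frac r3\}$ with probability $\frac34$, and $\max\{r,\,4\pi-\max\{l,\pi\}\}$ with probability $\frac14$.

**Theorem 4.** *Let $0<b\le\frac23$ and $c,\zeta,\eta\ge0$ satisfy $(\star)$. For every prediction $\pi\in(0,\frac13)$, the Ramp mechanism is strategy proof and satisfies (1) and (2). If $\eta=0$, it is ex post Pareto efficient.*

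*Proof.* We first record three properties.

(a) The probability $p$ is non-decreasing in $t$, and $p\le\frac b2\le\frac13$. For $t>\pi$, we have $p-q\ge j$ and $w\le jt$. Hence $0\le v\le j(t-u)$ for all $t$.

(b) We have $L=u$ unless $w<0$. If $w<0$, then $t>\tau$, $v=0$ and $\frac{-w}{1-p}\le\frac{p(t-\tau)}{1-p}\le\frac{t-\pi}2$.

(c) If $v>0$, then $R\le t+\frac wp=\min\{t,\tau\}\,(1+\frac jp)\le2T=1-\pi$.

Thus $u\le L\le t\le R$, both locations lie in $[0,1]$, and the rule is unanimous.

*Strategy proofness.* We show that the rule is steerable on its window.

First let $u$ move, so that $p$ and $w$ are fixed. While $L>u$, nothing moves, by (b). While $L=u$, the moving report carries probability $1-p\ge p$, and $R$ has speed at most 1. The speed test applies.

Next let $t$ move in the range $t>\tau$, where $p$ is fixed. While $v>0$, both $R$ and $L=u$ are constant. While $v=0$, the moving report carries probability $p$, and $L$ has speed at most $\frac p{1-p}$. The speed test again applies.

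The lottery is continuous in $t$, except possibly for a jump immediately after $t=\pi$. It remains to treat this jump and the range $t\le\tau$. In both, $L=u$. Put
$$M=p(R-u)=p(t-u)+v.$$
The range splits into finitely many smooth pieces. On each, with primes denoting derivatives in $t$, we claim that
$$M'\ge2(t-u)p',\qquad\text{with equality where }v>0.\tag{5}$$
There are three cases.

- If $t<\pi$, then $p=tp'$ and $M'=(2t-u)p'$.
- If $t>\pi$ and $v>0$, then $v'=j-\lambda u$. So $M'=\lambda(t-u)+(\lambda t-j)+(j-\lambda u)=2\lambda(t-u)$.
- If $t>\pi$ and $v=0$, then $M'=2\lambda(t-u)+\lambda u-j$. Here $\lambda u\ge j$, because $jt\le(p-q)u\le\lambda tu$.

This proves (5). The jump is relevant only if $u\le\pi$. It raises $p$ by $j$ and $v$ by $j(\pi-u)$, so it raises $M$ by $2j(\pi-u)$. In particular, $M$ is non-decreasing.

Now consider the cost at a point $\pi+s$. If $s\le u$, it is $u-s+M$, which is non-decreasing in $t$ as required. If $s>u$, it is
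$$s-u+\max\{-M,N\},\qquad\text{where }N=M-2p(s-u).$$
The maximum equals $N$ when $s\le R$, and $-M$ when $s\ge R$. By (5), $N'\ge2(t-s)p'$, with equality where $v>0$. The jump changes $N$ by $2j(\pi-s)$.

For $t\ge s$, the maximum is $N$, which is non-decreasing there. Consider $t\le s$. On a piece with $v=0$, the maximum is $-M$, which is non-increasing. On a piece with $v>0$, and at the jump, neither $-M$ nor $N$ increases. The cost therefore never rises as $t$ moves towards $s$. Hence the rule is steerable.

*Consistency.* If $m=\pi$, then $u=0$ and $t=d\le\pi$. So $e=pd\le qd$. This is at most $\zeta d$, and also at most $q\pi\le c(1-\pi)\le c(1-d)$.

*Robustness for the maximum distance.* If all agents are on one side of the window, then $e=d$. Otherwise $\pi+L$ and $\pi+t$ lie in $[l,r]$. By (a),
$$e\le d+v\le d+j(t-u)\le(1+\eta)d.$$
If $\eta=0$, then $v=0$ and the facility always lies in $[l,r]$.

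*Robustness for the minimum utility.* Let $G(t)=\pi+pt-w$. From the table, $G$ is continuous, and $G'=2p$ on each piece. We claim that throughout the window,
$$G(t)\ge b(\pi+t).\tag{6}$$
The difference of the two sides has derivative $2p-b\le0$. Values $t>\tau$ occur only when $p^*=\frac b2$, and there the difference is constant. So it suffices to check $t=\tau$, where $G(\tau)=\pi+\lambda\tau^2-2j\tau$. With $z=\pi/\tau\in(0,1]$,
$$\frac{z^2}\tau\big(G(\tau)-b(\pi+\tau)\big)=qz+2jz(1-z)-z^2\big(b-(1-b)z\big).$$
If $q=\frac b2$, then $z=1$ and the right side is $1-\frac32b\ge0$. Otherwise $qz\ge\min\{2c,\zeta z\}$, since $z\ge\frac{2\pi}{1-\pi}$. Moreover, either $2j=\eta$, or $q+j=\frac b2$ and hence $z=1$. In both cases $2jz(1-z)=\eta z(1-z)$. The right side is therefore non-negative by $(\star)$, which proves (6).

We must show that $e\le(1-b)(1-d)$. As $b\le\frac23$ and $m\le1-d$, it is enough to show either $3e+d\le1$ or $m-e\ge bm$. There are three cases.

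In the first case, all agents are on one side of the window. Then $e=d\le\frac14$, so $3e+d\le1$.

In the second case, $m\le\pi<r$. Then $u=0$ and $t=r-\pi\le\pi$. So $e=\pi-m+pt\le\pi-m+\frac{r-\pi}3$, which gives $3e+d\le2(\pi-l)<1$.

In the remaining case, $m>\pi$ and the lottery is used. The function
$$H(s)=\pi+s-\mathbb E|Y-\pi-s|$$
is non-decreasing. For $L\le s\le t$, expanding the expectation and using (6) and $2p\le b$ gives
$$H(s)=G(t)-2p(t-s)+K\ \ge\ b(\pi+s)+K,\qquad\text{where }K=(1-p)L+w-v.\tag{7}$$
If $w<0$, then $v=0$ and $K\ge0$ by the definition of $L$. If $w\ge0$, then $v\le w$ and $K\ge(1-p)u\ge\frac23u$.

Take $s=m-\pi$, so that $H(s)=m-e$. We have $u\le s$ and $\frac{t-\pi}2\le\frac r2-\pi\le s$. Hence $L\le s$ by (b). If $s\le t$, then (7) gives $m-e\ge bm$.

If $s>t$, then $r$ lies beyond the window, so $t=\tau=T$ and $w\ge0$. From $m\le\frac{1+l}2$, we get $s-T\le\frac{l-\pi}2\le\frac u2$. Therefore
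$$m-e\ge H(T)\ge b(\pi+T)+\tfrac23u\ge bm.\qquad∎$$

## 6 Characterization of achievable guarantees

We now show that $(\star)$ is also necessary. The lower bound does not assume anonymity, Pareto efficiency, or that only the extreme reports matter.

**Theorem 5.** *A randomized strategy proof mechanism that satisfies (1) and (2) for all predictions has parameters satisfying $(\star)$. This holds for any real $\eta$. The guarantees for the minimum utility alone imply $c\ge b-\frac12$ and $b\le\frac34$.*

*Proof.* Fix $z\in(0,1]$, and take the prediction $\pi=\frac z{2+z}$. Put $T=\frac{1-\pi}2$, so that $\pi=zT$. For $s,t\in[0,2T]$, let
$$\varphi_t(s)=s-\mathbb E\,|f(\pi,\pi+t)-\pi-s|,\qquad h(s)=\varphi_s(s).$$
Each $\varphi_t$ is concave and 2-Lipschitz. Strategy proofness gives $h(s)=\max_t\varphi_t(s)$, so $h$ is also Lipschitz.

First we bound $h(\pi)$ from above. We use the triangle inequality, then strategy proofness for the agent at $\pi$, and then consistency on the profile $(0,2\pi)$:
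$$h(\pi)\le\mathbb E|f(\pi,2\pi)-\pi|\le\mathbb E|f(0,2\pi)-\pi|\le\min\{c(1-\pi),\zeta\pi\}=T\min\{2c,\zeta z\}.\tag{8}$$

Next we bound $h(T)$ from below. On the profile $(\pi,1)$, the optimal minimum utility is $\pi+T$. The mechanism achieves $\pi+\varphi_{2T}(T)\le\pi+h(T)$. Robustness therefore gives
$$h(T)\ge T\big(b-(1-b)z\big).\tag{9}$$

Finally we limit the growth of $h$. Let $t>0$. Robustness for the maximum distance on the profile $(\pi,\pi+t)$ gives $\varphi_t(\frac t2)\ge-\frac{\eta t}2$. By concavity, for $\frac t2\le s<t$,
$$h(s)\ge\varphi_t(s)\ge h(t)-(t-s)\Big(\frac{2h(t)}t+\eta\Big).$$
Hence $th'(t)\le2h(t)+\eta t$ wherever $h$ is differentiable. The function $\frac{h(t)+\eta t}{t^2}$ is absolutely continuous on $[\pi,T]$, and almost everywhere its derivative is $\frac{th'(t)-2h(t)-\eta t}{t^3}\le0$. Comparing its values at $T$ and $\pi$ gives
$$z^2h(T)\le h(\pi)+\eta Tz(1-z).\tag{10}$$
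Together, (8), (9) and (10) give $(\star)$.

At $z=1$, we have $T=\pi$. Then (8) and (9) give $2c\ge2b-1$ with no assumption about the maximum distance. A $\beta$-robust mechanism is also $\beta$-consistent, so we may take $c=1-b$ here. This gives $b\le\frac34$. ∎

For each $z$, the proof uses consistency on only one profile. The bound thus holds even if the mechanism is given a prediction of every agent's location. Dividing $(\star)$ by $z$ and letting $z$ tend to 0 recovers the bound $A+B\ge3$ of Balkanski *et al.* [2024].

We can now prove our main result.

**Theorem 6.** *Let $n\ge2$, and let $\alpha,\beta,A\ge1$ and $B\ge2$ be finite. The following are equivalent.*

1. *Some randomized strategy proof mechanism is $\alpha$-consistent and $\beta$-robust for the minimum utility, and $A$-consistent and $B$-robust for the maximum distance.*
2. *We have $\beta\ge\frac43$, and $(\star)$ holds.*

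*When these hold with $B=2$, the mechanism can be chosen to be ex post Pareto efficient.*

*Proof.* Necessity is Theorem 5. For sufficiency, consider the parameter vectors
$$P(x)=\big(x,\ x-\tfrac12,\ 2x-1,\ 0\big),\qquad\tfrac12\le x\le\tfrac34,$$
which are affine in $x$. If $b\ge\frac12$, then $(\star)$ at $z=1$ shows that the guarantees $P(b)$ imply the required guarantees $(b,c,\zeta,\eta)$. If $b\le\frac12$, the guarantees $P(\frac12)$ imply them. By Theorem 3, Trail achieves $P(\frac34)$ for every prediction. There are four cases.

In the first case, $\pi=0$. We use Trail. The prediction is correct only if all agents are at 0, and then $e=0$.

In the second case, $\frac13\le\pi\le\frac12$. By the Fact, MinMaxP achieves $P(\frac12)$ for this prediction. A mixture of MinMaxP and Trail thus achieves $P(\max\{b,\frac12\})$. This is the mixture used in Walsh's LrmtP.

In the third case, $0<\pi<\frac13$ and $b\le\frac23$. We use Ramp and Theorem 4.

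In the fourth case, $0<\pi<\frac13$ and $\frac23<b\le\frac34$. The vector $P(\frac23)$ satisfies $(\star)$, since $\frac z3\ge\frac{z^2(2-z)}3$. So Ramp achieves $P(\frac23)$, and a mixture with Trail achieves $P(b)$.

When $\eta=0$, every mechanism used is ex post Pareto efficient. ∎

Three special cases have closed forms.

**Theorem 7.** *The following hold for randomized strategy proof mechanisms with $n\ge2$ agents and finite $\beta\ge\frac43$.*

*(i) Consistency $\alpha\ge1$ and robustness $\beta$ for the minimum utility are achievable iff $\frac1\alpha+\frac1\beta\le\frac32$. They are then achievable together with $A=\max\{1,\frac2\beta\}$ and $B=\frac52$.*

*(ii) With $B=2$, the best consistencies at robustness $\beta$ are achieved simultaneously, and are given by*
$$1-\frac1\alpha=\begin{cases}\dfrac1\beta-\dfrac12&\beta\le\frac53,\\[2mm]\dfrac2{27\beta(\beta-1)^2}&\beta\ge\frac53,\end{cases}\qquad\quad A=\begin{cases}\dfrac2\beta&\beta\le\frac32,\\[2mm]1+\dfrac1{4\beta(\beta-1)}&\beta\ge\frac32.\end{cases}$$
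*These values are also optimal among ex post Pareto efficient mechanisms.*

*(iii) A 1-consistent mechanism with robustness $\beta$ for the minimum utility and $B$ for the maximum distance exists iff*
$$\beta\ge2\qquad\text{and}\qquad B\ge2+\frac{\big(\sqrt{\beta-1}-\sqrt{\beta-2}\big)^2}\beta.$$

*Proof.* (i) The condition is $c\ge b-\frac12$, which is necessary by Theorem 5. The right side of $(\star)$ increases with $b$, so for sufficiency we may assume that $b\ge\frac12$. Then
$$z^2\big(b-(1-b)z\big)=(2b-1)z^2+(1-b)z^2(1-z)\le(2b-1)z+\tfrac12z(1-z).$$
So $(\star)$ holds with $\zeta=2b-1$ and $\eta=\frac12$.

(ii) For $\eta=0$, condition $(\star)$ splits into
$$2c\ge z^2\big(b-(1-b)z\big)\qquad\text{and}\qquad\zeta\ge z\big(b-(1-b)z\big).$$
The right sides are largest at $z=\min\{1,\frac{2b}{3(1-b)}\}$ and $z=\min\{1,\frac b{2(1-b)}\}$ respectively. Substituting gives the stated values. The last claim follows from Theorem 6, as every ex post Pareto efficient mechanism has $e\le d$.

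(iii) Here $c=\zeta=0$. At $z=1$, condition $(\star)$ says that $b\le\frac12$. For $z=1-y<1$, it says that
$$\eta\ge2-3b-\frac{1-2b}y-(1-b)y.$$
The supremum of the right side over $y\in(0,1)$ is approached as $y$ tends to $\sqrt{(1-2b)/(1-b)}$. It equals $\big(\sqrt{1-b}-\sqrt{1-2b}\big)^2$. Theorems 5 and 6 complete the proof. ∎

For comparison, the bounds of Walsh [2025] for LrmtP at robustness $\beta$ are $1-\frac1\alpha=\frac1{3\beta}$, $A=1+\frac4{3\beta}$ and $B=2$. For every finite $\beta>\frac43$, part (ii) **strictly improves both consistencies with no loss in either robustness**. The same is true in comparison with $\mathrm{MinMaxP}_\gamma$ for every $\gamma\in(0,\frac12]$.

## 7 Conclusions

| | max distance: consistency | max distance: robustness | min utility: consistency | min utility: robustness |
|---|---|---|---|---|
| *Deterministic* | | | | |
| MinMaxP | 1 | 2 | 1 | ∞ |
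| $\mathrm{Skip}_\gamma$, $\gamma=\sqrt5-2$ | **1** | **∞** | **1** | **(3+√5)/2** |
| $\mathrm{MinMaxP}_\gamma$, $\gamma=\frac13$ | 2 | 2 | 5/4 | 2 |
| *Randomized* | | | | |
| LrmtP, $\delta=\frac13$ | 5/3 | 2 | 6/5 | 2 |
| Theorem 7(ii), $\beta=2$ | **9/8** | **2** | **27/26** | **2** |
| Theorem 7(iii), $\beta=2$ | **1** | **5/2** | **1** | **2** |
| LrmtP, $\delta=\frac12$ | 2 | 2 | 4/3 | 4/3 |
| Trail | **3/2** | **2** | **4/3** | **4/3** |

*Table 1: Selected guarantees for one facility on $[0,1]$. Rows in bold are proved here. The others are as given by Walsh [2025].*

We have found the optimal trade-off between consistency and robustness for the minimum utility when locating one facility on an interval, with and without randomization. For randomized mechanisms, we have also found the joint trade-off with the maximum distance whenever the robustness required for that objective is at least 2. Table 1 lists some points on these trade-offs. The gains come from letting the reports decide how far to trust an extreme prediction, since such a prediction can be correct only when all agents are near one end of the interval.

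Two questions remain open. The first is the joint trade-off for $\frac32\le B<2$, where Theorem 5 still applies but we have no matching construction. The second is the optimal trade-off for two facilities, which we have not considered.

## References

[Agrawal *et al.*, 2022] P. Agrawal, E. Balkanski, V. Gkatzelis, T. Ou and X. Tan. Learning-augmented mechanism design: Leveraging predictions for facility location. In *Proceedings of EC 2022*, pages 497–528.

[Aziz *et al.*, 2025] H. Aziz, Y. Guo, A. Lam and H. Zhou. Learning-augmented facility location mechanisms for envy ratio. arXiv:2512.11193.

[Balkanski *et al.*, 2024] E. Balkanski, V. Gkatzelis and G. Shahkarami. Randomized strategic facility location with predictions. arXiv:2409.07142.

[Barak and Talgam-Cohen, 2026] Z. Barak and I. Talgam-Cohen. Ex-ante versus ex-post: Egalitarian facility location mechanism design. arXiv:2608.14499.

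[Chan *et al.*, 2025] H. Chan, J. Lin and C. Wang. Strategyproof facility location with prediction: Minimizing the maximum cost. arXiv:2509.00439.

[Golomb and Tzamos, 2017] I. Golomb and C. Tzamos. Truthful facility location with additive errors. arXiv:1701.00529.

[Gomes *et al.*, 2026] R. Gomes, S. Klumper, G. Schäfer and J. Schlöter. Improved lower bounds and output augmentation for facility location mechanisms. arXiv:2607.20196.

[Hastings and Ivkov, 2026] J. Hastings and M. Ivkov. Maximum-cost strategic facility location: The limits of randomization. arXiv:2608.16019.

[Lu *et al.*, 2010] P. Lu, X. Sun, Y. Wang and Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. In *Proceedings of EC 2010*, pages 315–324.

[Massó and Moreno de Barreda, 2011] J. Massó and I. Moreno de Barreda. On strategy-proofness and symmetric single-peakedness. *Games and Economic Behavior*, 72(2):467–484.

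[Milgrom and Segal, 2002] P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2):583–601.

[Moulin, 1980] H. Moulin. On strategy-proofness and single peakedness. *Public Choice*, 35(4):437–455.

[Procaccia and Tennenholtz, 2013] A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation*, 1(4):18:1–18:26.

[Walsh, 2024] T. Walsh. Approximate mechanism design for facility location with multiple objectives. In *Proceedings of ECAI 2024*.

[Walsh, 2025] T. Walsh. Mechanism design for facility location using predictions. arXiv:2508.03818.

[Xu and Lu, 2022] C. Xu and P. Lu. Mechanism design with predictions. In *Proceedings of IJCAI 2022*, pages 571–577.
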